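# Deflation of small eigenvalues by the limited-memory economy BFGS methods

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The economy BFGS methods of Vlček and Lukšan store the last $m$ shifted steps. They approximate the inverse Hessian by a multiple of the identity plus a positive semidefinite matrix of rank at most $m$. We ask whether this memory removes the influence of the smallest Hessian eigenvalues.

Suppose that $\Omega\preceq\nabla^2f\preceq K\Omega$, where $\Omega$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_N$, and put $D_r=\sum_{i\le r}\ln(1+\lambda_{r+1}/\lambda_i)$. For the constant shift $1/(4K\lambda_N)$ and arbitrary Wolfe steps, we prove that a memory $m\ge C(\lambda_N/\lambda_{r+1})(1+D_r)$ gives relative accuracy $\epsilon$ in $C(\lambda_N/\lambda_{r+1})(1+D_r+\ln(1/\epsilon))$ iterations. No restarts are used. The constant $C$ is very large, but depends only on $K$ and the line search parameters.

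The assumption of a constant shift cannot be omitted. With three periodically repeated shifts and suitable Wolfe steps, the method is as slow as steepest descent on a quadratic function of two variables, for every memory.

**Keywords:**
Unconstrained minimization, variable metric methods, limited-memory methods, shifted economy BFGS update, deflation, rate of convergence

## 1 Introduction

This report concerns the role of the memory in a family of variable metric (VM) methods for the large scale problem

$$\min f(x):\ x\in\mathcal R^N .$$

These methods generate points $x_{k+1}=x_k+s_k$, $s_k=-t_kH_kg_k$, where $g_k=\nabla f(x_k)$ and $H_k$ is symmetric positive definite. We write $f_k=f(x_k)$, $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$. Any stepsize $t_k>0$ is admitted which satisfies the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k, \tag{1.1}$$

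with $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$.

The L-BFGS [10] and BNS [4] methods with memory $m$ store $2m$ vectors. Building on their shifted methods [13], Vlček and Lukšan [14] introduced economy methods, which store only $m$ vectors. There $H_k=\sigma I+A_k$, with $A_k$ positive semidefinite of rank at most $m$. Global convergence is proved in [14] for uniformly convex functions. As in [10], the estimates get worse when $m$ grows, so they do not explain what the stored vectors achieve.

The form of $H_k$ suggests an explanation. Suppose that the Hessian has $r$ small eigenvalues and that the others are comparable to $1/\sigma$. Then its inverse is, within a bounded factor, $\sigma I$ plus a positive semidefinite matrix of rank $r$. However, the method does not look for eigenvectors, its steps need not be conjugate, and it discards its oldest vector in every iteration. *Does it nevertheless converge as if the $r$ small eigenvalues had been deflated?*

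We show that it does if the Hessian stays within a factor $K$ of a fixed matrix, the shift is a sufficiently small constant, and the memory exceeds a threshold independent of $N$. For example, let $K$, $r$ and $\lambda_N/\lambda_{r+1}$ be bounded, let $\kappa=\lambda_N/\lambda_1$, and take the shift $1/(4K\lambda_N)$. Then $O(1+\ln\kappa)$ stored vectors give relative accuracy $\epsilon$ in $O(1+\ln\kappa+\ln(1/\epsilon))$ iterations.

The model for this result is the bound of Axelsson and Lindskog [1] for conjugate gradients, in which each isolated small eigenvalue contributes only a logarithmic term. That bound contains the better factor $\sqrt{\lambda_N/\lambda_{r+1}}$, but requires a quadratic function and exact line searches. For the full BFGS method with inexact line searches, rates independent of $\kappa$ are proved in [7, 12], after an initial phase whose estimated length grows with $N$. Fast local convergence of limited-memory methods has been obtained by aggregating the stored pairs [2], or by also selecting them greedily with the help of the Hessian [6].

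Outside the VM class, Kelner et al. [8] obtain bounds polylogarithmic in $\kappa$ for sums of a fixed number of well conditioned functions on orthogonal subspaces, using prescribed stepsize schedules. Kuruzov et al. [9] study subspace minimization over a window of steps, which is locally fast when the Hessian is a low-rank perturbation of a multiple of the identity. For windowed Anderson acceleration, the removal of outlying eigenvalues was observed numerically in [5]. We know of no earlier deflation bound for a BFGS method with a sliding window and arbitrary Wolfe steps.

In Section 2 we describe the methods. In Section 3 we show that a fixed fraction of the stepsizes is bounded below. In Section 4 we estimate the motion of the iterates within one window, and in Section 5 we prove the rate of convergence. Section 6 gives the counterexample for varying shifts.

## 2 The economy BFGS methods

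Given a shift $\alpha_i\ge0$, let $\tilde s_i=s_i-\alpha_iy_i$ and suppose that $\tilde b_i=\tilde s_i^Ty_i>0$. The generalized update of [14] is

$$\mathcal U_i(A)=P_i^TAP_i+\frac1{\gamma_i}\tilde s_i\tilde s_i^T,\qquad P_i=I-\frac1{\beta_i}y_i\tilde s_i^T. \tag{2.1}$$

We allow any $\beta_i,\gamma_i\in[\tilde b_i,b_i]$. The method with memory $m\ge1$ uses

$$H_{k+1}=\sigma_kI+A_{k+1},\qquad A_{k+1}=\mathcal U_k\circ\dots\circ\mathcal U_{\max[0,k-m+1]}(0). \tag{2.2}$$

We put $A_0=0$ and $H_0=\sigma I$, where $\sigma>0$ is a lower bound for the $\sigma_k$. Another multiple of $I$ would only rescale $t_0$. By [14], the direction vector can be computed with $(2m+1)N+O(m^2)$ multiplications.

This notation covers three updates from [14]:

- $\alpha_k=\sigma_k$ and $\beta_k=\gamma_k=\tilde b_k$ give the shifted economy BFGS update, which satisfies $H_{k+1}y_k=s_k$;
- $\alpha_k=\sigma_k$ and $\beta_k=\gamma_k=b_k$ give the update used in the experiments there;
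- $\alpha_k=0$ gives the unshifted economy variant of the BNS update.

We will repeatedly use the identity

$$q^T\mathcal U_i(A)q=(q-ay_i)^TA(q-ay_i)+a^2\beta_i^2/\gamma_i,\qquad a=\tilde s_i^Tq/\beta_i. \tag{2.3}$$

The maps $\mathcal U_i$ preserve the order $\preceq$, and the recursion (2.2) starts from zero. Discarding a vector can therefore only decrease the matrix:

$$\mathcal U_k\circ\dots\circ\mathcal U_j(0)\ \preceq\ A_{k+1}\ \preceq\ \mathcal U_k(A_k),\qquad \max[0,k-m+1]\le j\le k. \tag{2.4}$$

The L-BFGS matrices have no such property. We use the upper bound in Section 3 and the lower bound in Section 4.

## 3 The stepsizes

**Assumption 3.1** *The function $f$ is twice continuously differentiable and $\Omega\preceq\nabla^2f(x)\preceq K\Omega$ for all $x$, where $\Omega$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_N$. With $L=K\lambda_N$, the parameters satisfy $0<\sigma\le\sigma_k\le1/(4L)$ and $0\le\alpha_k\le1/(4L)$.*

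The assumption is in force in all lemmas below. We denote the minimizer by $x^*$ and the minimum by $f^*$. We suppose that $g_k\ne0$, since otherwise the method has terminated. In Sections 3–5, the letter $C$ denotes positive constants depending only on $K,\varepsilon_1,\varepsilon_2$, whose values may change from line to line.

In the lemmas we use scaled variables, replacing $x$ by $\Omega^{1/2}x$, $g$ by $\Omega^{-1/2}g$ and $A$ by $\Omega^{1/2}A\Omega^{1/2}$. This preserves (1.1) and (2.1), and gives

$$I\preceq\nabla^2f\preceq KI,\qquad H_{k+1}=\sigma_k\Omega+A_{k+1},\qquad \tilde s_k=s_k-\alpha_k\Omega y_k.$$

For $u=x_l-x_k$ and $w=g_l-g_k$ we then have the standard inequalities

$$|u|^2\le w^Tu,\qquad |w|^2\le Kw^Tu,\qquad |w|\le K|u|, \tag{3.1}$$

$$f_k-f_l\le-g_k^Tu-\tfrac12|u|^2,\qquad f_k-f_l\le-g_l^Tu+\tfrac K2|u|^2, \tag{3.2}$$

$$2(f_k-f^*)\le|g_k|^2\le2K^2(f_k-f^*). \tag{3.3}$$

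Since $\alpha_k\Omega\preceq I/(4K)$, it follows, with the index omitted, that

$$\tfrac34b\le\tilde b\le\beta,\gamma\le b,\qquad |\alpha\Omega y|^2\le\frac b{16K},\qquad \frac{\gamma|y|^2}{\beta^2}\le2K. \tag{3.4}$$

Put

$$\tau=\frac{1-\varepsilon_2}{256K},\qquad \nu=\frac{\ln(8/7)}{2\ln(4\sqrt K)},$$

and call iteration $i$ *long* if $t_i\ge\tau$. The following lemma adapts the determinant technique of Powell [11] and of Byrd and Nocedal [3].

**Lemma 3.1.** *For every $m$ and $k$, at least $2\nu k$ of the first $k$ iterations are long.*

**Proof.** Consider one iteration and let $M=I+A$, $M_+=I+\mathcal U(A)$. By (2.3), their quadratic forms agree on the hyperplane $\tilde s^Tq=0$. By the Schur complement formula, $\det M_+/\det M$ is therefore the ratio of their minima on the hyperplane $\tilde s^Tq=1$.

For $M$ the minimum is $1/\zeta$, where $\zeta=\tilde s^TM^{-1}\tilde s$, and it is attained at $q_0=M^{-1}\tilde s/\zeta$. Let $\omega=1-\tilde b/\beta\in[0,1/4]$ and $q=y/\beta+\omega q_0$. Then $\tilde s^Tq=1$, and (2.3) with the triangle inequality gives

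$$q^TM_+q=|y/\beta+\omega q_0|^2+\omega^2q_0^TAq_0+\frac1\gamma\le\Big(\frac\omega{\sqrt\zeta}+\sqrt{\frac{|y|^2}{\beta^2}+\frac1\gamma}\,\Big)^2 .$$

By (3.1) and (3.4), $|y|^2/\beta^2+1/\gamma\le4K/b$ and $\sqrt\zeta\le\sqrt{s^TM^{-1}s}+\sqrt{b/(16K)}$. Further, $s^TM^{-1}s\le|s|^2\le b$. From $H\preceq M$ and (1.1) we also get $s^TM^{-1}s\le-ts^Tg\le tb/(1-\varepsilon_2)$. Thus

$$\sqrt{\det M_+/\det M}\le\frac34+2\sqrt{K\min[1,\,t/(1-\varepsilon_2)]}.$$

This is always at most $3\sqrt K$, and it is at most $7/8$ if $t<\tau$. If $a$ of the first $k$ iterations are long, the upper bound in (2.4) yields

$$1\le\sqrt{\det(I+A_k)}\le(7/8)^k(4\sqrt K)^a,$$

so that $a\ge2\nu k$. $\square$

A long iteration decreases $f$ by at least $\varepsilon_1\tau\sigma\lambda_1|g_i|^2$. Hence, for every memory,

$$f_k-f^*\le\exp(-4\nu\varepsilon_1\tau\sigma\lambda_1k)\,(f_0-f^*). \tag{3.5}$$

Our aim is to replace $\lambda_1$ by $\lambda_{r+1}$.

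## 4 The iterates within one window

Fix $r$ with $0\le r<N$, and put

$$\rho=\sigma\lambda_{r+1}\le\frac1{4K},\qquad D_r=\sum_{i=1}^r\ln\Big(1+\frac{\lambda_{r+1}}{\lambda_i}\Big).$$

A *window* consists of $n\le m$ consecutive iterations with a common shift $\alpha_i=\alpha$. We renumber them $0,\dots,n-1$ and define

$$\hat A_0=0,\qquad \hat A_{i+1}=\mathcal U_i(\hat A_i),\qquad G_i=g_i^T(\sigma\Omega+\hat A_i)g_i .$$

By (2.4) we have $A_i\succeq\hat A_i$, and so

$$f_i-f_{i+1}\ge\varepsilon_1\tau G_i\quad\text{for every long iteration } i. \tag{4.1}$$

No other information about the direction vectors will be needed.

Let $\mathcal Z$ be spanned by orthonormal eigenvectors of $\Omega$ belonging to $\lambda_1,\dots,\lambda_r$. We write $p=p^Z+p^X$ with $p^Z\in\mathcal Z$ and $p^X\perp\mathcal Z$. Let $\Theta$ have the eigenvectors of $\Omega$ and the eigenvalues $\min[1,\lambda_i/\lambda_{r+1}]$. Then

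$$\rho\Theta\preceq\sigma\Omega,\qquad |\alpha\Omega p|\le\sqrt{p^T\Theta p}\,/(4K). \tag{4.2}$$

For a parameter $c\in(0,\rho]$, to be chosen in Section 5, let $E_i=\hat A_i(cI+\hat A_i)^{-1}$. This is a smoothed projector onto the directions in which $\hat A_i$ exceeds $c$. We have $0\preceq E_i\preceq I$ and

$$p^TE_ip=\min_q\big(|p-q|^2+q^T\hat A_iq/c\big), \tag{4.3}$$

with the minimum attained at $q=(I-E_i)p$. We introduce two norms and their values at the gradient:

$$\|p\|_i^2=p^T(E_i+\Theta)p,\qquad [p]_i^2=p^T(E_i^2+\Theta)p,\qquad v_i=\|g_i\|_i,\qquad h_i=[g_i]_i .$$

The definitions and (4.2) give

$$|p^X|\le[p]_i\le\|p\|_i\le2|p|,\qquad \|p^Z\|_i\le3\|p\|_i,\qquad cv_i^2\le G_i. \tag{4.4}$$

The first lemma bounds the variation of these norms, independently of $N$.

**Lemma 4.1.** *There are numbers $\eta_i\ge4Kc$ whose sums $\eta(k,l)=\sum_{i=k}^{l-1}\eta_i$ satisfy $\eta(0,n)\le D_r+8Kcn$ and have the following properties. Let $0\le k\le l\le n$ and $\eta=\eta(k,l)$. Then*

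*(a) $e^{-\eta}\|z\|_k^2\le\|z\|_l^2\le e^\eta\|z\|_k^2$ for $z\in\mathcal Z$, and $\|p\|_l\le5e^{\eta/2}\|p\|_k$ for all $p$;*

*(b) if $\eta\le1$, then $[p]_l\le C\big([p]_k+\sqrt\eta\,\|p\|_k\big)$ for all $p$.*

**Proof.** We insert (2.3) into (4.3) and minimize over $a$ and $q-ay_i$ independently. This gives

$$p^TE_{i+1}p\ge\min_a\Big((p-ay_i)^TE_i(p-ay_i)+\frac{a^2\beta_i^2}{c\gamma_i}\Big)\ge p^TE_ip-\frac{c\gamma_i}{\beta_i^2}(y_i^TE_ip)^2 .$$

By the Schwarz inequality and (3.4), we conclude that

$$E_{i+1}\succeq E_i-J_i,\qquad 0\preceq J_i\preceq2KcE_i,\qquad \operatorname{rank}J_i\le1, \tag{4.5}$$

where $J_i=(c\gamma_i/\beta_i^2)E_iy_iy_i^TE_i$.

Let $F_i$ and $F_i^-$ be the $r\times r$ matrices of the forms $E_i+\Theta$ and $E_i-J_i+\Theta$ on $\mathcal Z$. For $r=0$ their determinants are taken to be one. Since $2Kc\le1/2$, (4.5) implies

$$e^{-4Kc}F_i\preceq F_i^-\preceq F_i,\qquad \det F_i^-\ge e^{-4Kc}\det F_i,\qquad F_i^-\preceq F_{i+1}.$$

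Put $\xi_i=\ln(\det F_{i+1}/\det F_i^-)\ge0$ and $\eta_i=\xi_i+4Kc$. Then $F_{i+1}\preceq e^{\xi_i}F_i^-$, and hence $e^{-\eta_i}F_i\preceq F_{i+1}\preceq e^{\eta_i}F_i$. This proves the first part of (a). The second part follows from $\|p\|_l\le\|p^Z\|_l+2|p^X|$ and (4.4). Since $E_0=0$ and $F_n\preceq I+F_0$,

$$\eta(0,n)\le\ln(\det F_n/\det F_0)+8Kcn\le D_r+8Kcn .$$

To prove (b), let $J=\sum_{i=k}^{l-1}J_i$, $R=E_l-E_k+J$ and $z=p^Z$. By (4.5), $0\preceq J\preceq I$ and $0\preceq R\preceq2I$. By (4.5) and (a), both $z^TJz$ and $z^TRz$ are at most $C\eta\|z\|_k^2$. Therefore

$$|(E_l-E_k)p|\le|Rz|+|Jz|+|p^X|\le C\sqrt\eta\,\|z\|_k+[p]_k,$$

and (b) follows from (4.4). $\square$

The next lemma is a summation by parts. It is the only place where the shift has to be constant. We denote

$$\Gamma(k,l)=\Big(\sum_{i=k}^l|x_i-x_k|^2\Big)^{1/2}.$$

**Lemma 4.2.** *For $0\le k\le l\le n$ and every $p$,*

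$$|p^T(x_l-x_k)|\le C\big([p]_l\,|x_l-x_k|+\sqrt c\,\|p\|_l\,\Gamma(k,l)\big).$$

**Proof.** Put $u_i=x_i-x_k$ and $\tilde u_i=\sum_{j=k}^{i-1}\tilde s_j$. The sum telescopes to $\tilde u_i=u_i-\alpha\Omega(g_i-g_k)$, so $|\tilde u_i|\le\frac54|u_i|$.

Let $q_l=(I-E_l)p$. For $i=l-1,\dots,k$, let $a_i=\tilde s_i^Tq_{i+1}/\beta_i$ and $q_i=q_{i+1}-a_iy_i$. By (2.3) and (4.3),

$$\sum_{i=k}^{l-1}a_i^2\beta_i^2/\gamma_i\le q_l^T\hat A_lq_l\le c\|p\|_l^2 .$$

We have $q_{i+1}^T\tilde u_{i+1}-q_i^T\tilde u_i=a_i(\beta_i+y_i^T\tilde u_i)$. Summing and using the Schwarz inequality and (3.4), we obtain

$$(q_l^T\tilde u_l)^2\le c\|p\|_l^2\sum_{i=k}^{l-1}\big(2b_i+4K|\tilde u_i|^2\big)\le Cc\|p\|_l^2\,\Gamma(k,l)^2,$$

because $b_i\le K|u_{i+1}-u_i|^2$. Finally,

$$p^Tu_l=q_l^T\tilde u_l+(E_lp)^T\tilde u_l+(\alpha\Omega p)^T(g_l-g_k).$$

By (3.1) and (4.2), the last two terms are at most $C[p]_l|u_l|$ in absolute value. $\square$

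We now bound the displacement of the iterates. The decisive estimate is (c), in which $\eta$ replaces $\sqrt\eta$.

**Lemma 4.3.** *Let $0\le k\le l\le n$ and $\eta=\eta(k,l)$. Then*

*(a) $v_l\le Ce^\eta v_k$ and $f_k-f_l\le Ce^{2\eta}v_k^2$;*

*(b) if $\eta\le1$, then $|x_l-x_k|\le C(h_k+\sqrt\eta\,v_k)$;*

*(c) if $\eta\le1$, then $|x_l-x_k|\le C(h_k+h_l+\eta v_k)$.*

**Proof.** (i) Let $W=\max_{k\le i\le l}|x_i-x_k|$. Since $c(l-k)\le\eta$, we have $\sqrt c\,\Gamma(k,l)\le\sqrt\eta\,W$. For $k\le i\le l$, (3.2) and Lemma 4.2 give

$$f_k-f_i+\tfrac12|x_i-x_k|^2\le C\big([g_k]_i+\sqrt\eta\,\|g_k\|_i\big)W. \tag{4.6}$$

By Lemma 4.1(a), the right side is at most $Ce^\eta v_kW$. As $f_i\le f_k$, we get $W\le Ce^\eta v_k$, and then $f_k-f_l\le Ce^{2\eta}v_k^2$. Also $v_l\le\|g_k\|_l+2KW\le Ce^\eta v_k$. This proves (a).

For $\eta\le1$, we use Lemma 4.1(b) in (4.6) and obtain $W\le C(h_k+\sqrt\eta\,v_k)$. This proves (b).

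(ii) Let $u=x_l-x_k$, $w=g_l-g_k$ and $h=h_k+h_l$. If $|u|\le\sqrt\eta\,W$, then (c) follows from the last bound on $W$. Otherwise (3.1) and Lemma 4.2 give $|u|^2\le w^Tu\le C\|w\|_l|u|$, so that

$$|u|\le C\|w\|_l. \tag{4.7}$$

Put $\Delta=E_l-E_k$. The vector $E_lw+\Delta g_k=E_lg_l-E_kg_k$ has norm at most $h$, and $|w^X|^2\le w^T\Theta w\le h^2$. Hence

$$|\Delta g_k|\le|w|+h,\qquad \|w\|_l^2\le h^2+h|w|+|w^T\Delta g_k|.$$

We split the last term as

$$w^T\Delta g_k=(w^Z)^T\Delta g_k^Z+(w^Z)^T\Delta g_k^X+(w^X)^T\Delta g_k .$$

By Lemma 4.1(a), the first summand is bounded in absolute value by $(e^\eta-1)\|w^Z\|_k\|g_k^Z\|_k\le C\eta|w|v_k$. The other two are bounded by $h|w|$ and $h(|w|+h)$. With (4.7) and $|w|\le K|u|$, this yields

$$|u|^2\le C\big(h^2+(h+\eta v_k)|u|\big),$$

which implies (c). $\square$

## 5 Rate of convergence

We continue to work in one window and denote $\chi_i=ch_i^2/G_i$. Let $B\ge288K/\nu$ be an integer. The constants $C$ will not depend on $B$.

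Consider a block of $j$ consecutive iterations $k_0,\dots,k_0+j-1$ of the window, where $B$ divides $j$ and $\theta=cj\le1/B$. We divide it into $B$ consecutive parts of equal length. The block is called *regular* if

- (R1) each part contains at least $\nu j/(8B)$ long iterations,
- (R2) $\eta(k_0,k_0+j)\le288K\theta/\nu$,
- (R3) the sum of $\chi_i$ over the block is at most $32j\theta^3/(\nu B^2)$.

**Lemma 5.1.** *A regular block contains an index $i$ with $v_i\le CB^{-1/4}v_{k_0}$.*

**Proof.** Let $v=v_{k_0}$. By (R2), $\eta\le1$ on every subinterval of the block. By Lemma 4.3(a) and (4.1), we have $v_i\le Cv$ in the block and $\sum'G_i\le Cv^2$, where $\sum'$ runs over its long iterations. The Schwarz inequality and (R3) give

$${\sum}'h_i\le\Big(\frac1c\,{\sum}'\chi_i\,{\sum}'G_i\Big)^{1/2}\le\frac{Cj\theta v}B .$$

By (R1), the $a$-th part therefore contains an index $k_a$ with $h_{k_a}\le C\theta v$, for $a=1,\dots,B$.

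Put $k=k_1$ and $l=k_B$. Lemma 4.3(c) and (R2) give $|x_{k_a}-x_k|\le C\theta v$ for all $a$. Lemma 4.3(b), applied from $k_a$, then gives

$$|x_i-x_k|^2\le C\big(\theta^2+\eta(k_a,k_{a+1})\big)v^2,\qquad k_a<i\le k_{a+1}.$$

Since $k_{a+1}-k_a\le2j/B$, summation and (R2) yield

$$c\,\Gamma(k,l)^2\le Ccj\,(\theta^2+\theta/B)\,v^2\le C\theta^2v^2/B .$$

From the second inequality in (3.2) and Lemma 4.2 we now obtain

$$f_k-f_l\le C\big(h_l|x_l-x_k|+\sqrt c\,v_l\Gamma(k,l)+|x_l-x_k|^2\big)\le C\theta v^2/\sqrt B .$$

The iterations $k,\dots,l-1$ include $B-2$ whole parts, so at least $\nu j/16$ of them are long. By (4.1), one of these has $G_i\le Ccv^2/\sqrt B$. It remains to use $cv_i^2\le G_i$. $\square$

Regular blocks are found by choosing $c$ and $j$ suitably. The choice of $j$ is the usual energy increment argument for martingales.

**Lemma 5.2.** *There is $\delta\in(0,1)$, depending only on $K,\varepsilon_1,\varepsilon_2$, with the following property. If a window of length $n\ge(1+D_r)/(\delta\rho)$ contains at least $\nu n$ long iterations, then*

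$$f_n-f^*\le e^{-\delta\rho n}(f_0-f^*).$$

**Proof.** Let $C_1\ge1$ be a constant valid in both Lemma 4.3(a) and Lemma 5.1. Fix an integer $B\ge32(9K+2)/\nu$ with $C_1^2B^{-1/4}\le1/e$, and put

$$Q=\lceil1024B/\nu^3\rceil,\qquad \Lambda=8B^{3Q+2},\qquad \delta=e^{-2\Lambda}/(KC_1).$$

(i) First we choose $c$. For $\mu\ge0$ we have $\int_0^\infty\mu^2(\mu+c)^{-2}dc=\mu$. Regarding $h_i$ as a function of $c$, we therefore get

$$\int_0^\rho h_i^2\,dc\le g_i^T(\hat A_i+\rho\Theta)g_i\le G_i,\qquad\text{i.e.}\qquad\int_0^\rho\chi_i\,\frac{dc}c\le1 .$$

Hence some $c\in[\rho e^{-2\Lambda},\rho e^{-\Lambda}]$ satisfies $\sum_{i<n}\chi_i\le n/\Lambda$. For this $c$, the assumption on $n$ and Lemma 4.1 give

$$cn\ge KC_1(1+D_r),\qquad \eta(0,n)\le9Kcn. \tag{5.1}$$

(ii) Next we choose $j$. Let $j_a=B^a\lfloor B^{-Q-1}/c\rfloor$ for $a=0,\dots,Q$. Since $c\le B^{-Q-1}$, these are positive integers, and

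$$B^{-Q}/2\le cj_a\le1/B,\qquad a=1,\dots,Q. \tag{5.2}$$

Let $n'$ be the largest multiple of $j_Q$ not exceeding $n$. We have $j_Q\le n/B\le\nu n/2$. Thus $n'\ge n/2$, and at least $\nu n'/2$ of the first $n'$ iterations are long.

Define $\phi_a\in\mathcal R^{n'}$ by averaging the indicator vector of the long iterations over consecutive blocks of length $j_a$. These vectors are orthogonal projections onto nested subspaces, so

$$\sum_{a=1}^Q|\phi_{a-1}-\phi_a|^2=|\phi_0|^2-|\phi_Q|^2\le n'.$$

Choose $a\ge1$ with $|\phi_{a-1}-\phi_a|^2\le n'/Q$, and put $j=j_a$, $\theta=cj$.

(iii) We count the regular blocks among the $n'/j$ blocks of length $j$. At least a fraction $\nu/4$ of the blocks contain $\nu j/4$ or more long iterations. If such a block violates (R1), it contributes at least $(j/B)(\nu/8)^2$ to $|\phi_{a-1}-\phi_a|^2$. This can happen for at most a fraction $64B/(Q\nu^2)\le\nu/16$ of all blocks.

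By (5.1), the mean over the blocks of the sum in (R2) is at most $18K\theta$. By (i) and (5.2), the mean of the sum in (R3) is at most $2j/\Lambda\le2j\theta^3/B^2$. By Markov's inequality, each of (R2) and (R3) fails for at most a fraction $\nu/16$ of the blocks. The number $n_R$ of regular blocks thus satisfies

$$n_R\ge\frac{\nu n'}{16j}\ge\frac{\nu Bcn}{32}\ge(9K+2)cn .$$

(iv) In each regular block, we pass from its first index to the index given by Lemma 5.1. On the $n_R+1$ remaining intervals between $0$ and $n$ we use Lemma 4.3(a). Together with (5.1), this gives

$$v_n\le C_1\big(C_1^2B^{-1/4}\big)^{n_R}e^{\eta(0,n)}v_0\le C_1e^{-2cn}v_0 .$$

We have $v_0\le|g_0|$ and $v_n^2\ge(\lambda_1/\lambda_{r+1})|g_n|^2\ge e^{-D_r}|g_n|^2$. By (3.3) and (5.1),

$$f_n-f^*\le K^2C_1^2e^{D_r-4cn}(f_0-f^*)\le e^{-cn}(f_0-f^*).$$

Since $c\ge\delta\rho$, the assertion follows. $\square$

We return to the original variables and the original numbering of the iterations.

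**Theorem 5.1.** *There is a constant $\bar C$, depending only on $K,\varepsilon_1,\varepsilon_2$, with the following property. Let Assumption 3.1 hold, let the shift $\alpha_k$ be constant, and let $0\le r<N$. If*

$$m\ge\bar C\,\frac{1+D_r}{\sigma\lambda_{r+1}}, \tag{5.3}$$

*then for every starting point and all stepsizes satisfying (1.1), the method (2.1)–(2.2) gives*

$$f_k-f^*\le\exp\Big(1+D_r-\frac{\sigma\lambda_{r+1}}{\bar C}\,k\Big)(f_0-f^*),\qquad k\ge0. \tag{5.4}$$

**Proof.** Put $\bar C=1/(\nu\delta)$ and $n=\lceil(1+D_r)/(\delta\rho)\rceil$. Then $n\le m$. Consider the first $\lfloor k/n\rfloor$ disjoint windows of length $n$. By Lemma 3.1, at least a fraction $2\nu$ of their iterations are long. Hence at least a fraction $\nu$ of these windows contain $\nu n$ or more long iterations.

Lemma 5.2 applies to those windows, and $f$ does not increase elsewhere. Therefore

$$f_k-f^*\le e^{-\nu\delta\rho(k-n)}(f_0-f^*).$$

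Since $\nu\delta\rho n\le\nu(2+D_r)\le1+D_r$, we obtain (5.4). $\square$

The choice $\alpha_k=\sigma_k=\sigma=1/(4L)$ gives the bounds stated in the abstract. The method uses neither $r$ nor $\Omega$, apart from the bound $L$. Thus (5.4) holds simultaneously for all $r$ which satisfy (5.3).

For the asymptotic rate, the constant $K$ can be eliminated. The following corollary covers the uniformly convex functions considered in [14], provided that the Hessian is continuous.

**Corollary 5.1.** *Let $f$ be twice continuously differentiable with $\underline GI\preceq\nabla^2f\preceq\overline GI$, $\underline G>0$. Let $0<\sigma\le\sigma_k\le1/(6\overline G)$ and $\alpha_k=\alpha\in[0,1/(6\overline G)]$. Define $\lambda_i$ and $D_r$ by the eigenvalues of $\nabla^2f(x^*)$. There is $C^*$, depending only on $\varepsilon_1,\varepsilon_2$, such that $m\ge C^*(1+D_r)/(\sigma\lambda_{r+1})$ implies*

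$$\limsup_{k\to\infty}(f_k-f^*)^{1/k}\le\exp(-\sigma\lambda_{r+1}/C^*).$$

**Proof.** Assumption 3.1 holds with $\Omega=\underline GI$ and $K=\overline G/\underline G$, so $x_k\to x^*$ by (3.5). In a ball around $x^*$, which contains all $x_k$ with $k\ge k_0$, it also holds with $\Omega=\frac23\nabla^2f(x^*)$ and $K=2$. The Hessian bounds enter our proofs only through (3.1)–(3.3), and these remain valid in the ball.

We start the proof of Lemma 3.1 at $k_0$. It shows that at least $2\nu k-O(1)$ of the next $k$ iterations are long, the bounded term coming from $\det(I+A_{k_0})$. The proof of Theorem 5.1 then gives (5.4) for this $\Omega$, up to a factor independent of $k$. We can take $C^*=\frac32\bar C$, with $\bar C$ corresponding to $K=2$. $\square$

## 6 Varying shifts

Theorem 5.1 allows the multiple $\sigma_k$ of the identity to vary, but not the shift $\alpha_k$ in the stored vectors. We now show that this restriction cannot be removed. Varying shifts can turn steps with different directions into parallel stored vectors, and the memory is then useless. We use the line search parameters of [14].

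**Theorem 6.1.** *Let $\varepsilon_1=10^{-4}$, $\varepsilon_2=0.9$ and $f(x)=\frac12x^T\Omega x$ with $\Omega=\operatorname{diag}(1,\lambda)$. Let $\beta_k=\gamma_k=\tilde b_k$, and let $\alpha_k=\sigma_k$ take the values $0.062,\ 0.125,\ 0.25$ periodically, starting at $k=0$. There is an absolute constant $C$ such that, for every sufficiently small $\lambda>0$, some $x_0\ne0$ and some stepsizes satisfying (1.1) give*

$$f_k\ge\tfrac12(1-C\lambda)^kf_0,\qquad k\ge0,$$

*for every memory $m\ge1$.*

**Proof.** (i) Let $z=(\zeta,1)^T$ with a small $\zeta>0$, and put $p_k=(I-\sigma_k\Omega)^{-1}z$. Suppose that $s_i$ is a nonzero multiple of $p_i$ for all $i\le k$. Then every $\tilde s_i$ is a multiple of $z$, and $P_i^Tz=0$. Hence, for every $m$,

$$H_{k+1}=\sigma_kI+\frac{zz^T}{z^T\Omega p_k},\qquad \sigma_kH_{k+1}^{-1}=I-\frac{zz^T}{z^Tp_k}.$$

Let $q_0$ and $q_{k+1}$ be the multiples of $p_0$ and of $(z^Tp_k)p_{k+1}-(z^Tp_{k+1})z$, respectively, whose second component is one. Then $H_0q_0$ is parallel to $p_0$, and $H_{k+1}q_{k+1}$ is parallel to $p_{k+1}$.

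These vectors are well defined and smooth in $\lambda$ near zero. At $\lambda=0$ they are

$$p_k=\Big(\frac\zeta{1-\sigma_k},\,1\Big)^T,\qquad q_{k+1}=\Big(\frac{\sigma_{k+1}(1-\sigma_k)+\zeta^2\sigma_k}{\zeta(\sigma_k-\sigma_{k+1})},\,1\Big)^T .$$

(ii) Define $a_k$, $\vartheta_k$ and $\omega_k$ by

$$q_k+a_k\Omega p_k=\vartheta_kq_{k+1},\qquad \omega_k=\vartheta_k\,\frac{p_k^Tq_{k+1}}{p_k^Tq_k}.$$

At $\lambda=0$, the linear system for $a_k,\vartheta_k$ is nonsingular and gives $\vartheta_k=1$. All quantities have period three for $k\ge1$. For fixed $\zeta$ we thus have $\vartheta_k=1+O(\lambda)$, uniformly in $k$.

Put $\xi_k=\sigma_k(1-\sigma_k)/(\sigma_k-\sigma_{k+1})$. For $\lambda=0$ and $\zeta\to0$, substitution gives

$$\omega_0\to\frac{\xi_0}{1-\sigma_0},\qquad \omega_k\to\frac{\xi_k}{\xi_{k-1}+\sigma_{k-1}-\sigma_k}\quad(k\ge1).$$

To four decimal places, the limits for $k=0,1,2,3$ are

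$$-0.9841,\qquad 0.8873,\qquad -0.9973,\qquad -0.7788 .$$

We can therefore fix $\zeta$ so that $-1+2\varepsilon_1<\omega_k<\varepsilon_2$ for all $k$ and all sufficiently small $\lambda$.

(iii) Let $\pi_k=\prod_{i<k}\vartheta_i$ and $x_k=\pi_k\Omega^{-1}q_k$. Then

$$g_k=\pi_kq_k,\qquad s_k=\pi_ka_kp_k,\qquad s_k^Tg_{k+1}=\omega_ks_k^Tg_k .$$

Here $a_k\ne0$, because $\omega_k\ne1$. From $0<s_k^T\Omega s_k=(\omega_k-1)s_k^Tg_k$ we get $s_k^Tg_k<0$. By (i), $s_k=-t_kH_kg_k$ with some $t_k>0$.

Since $f_{k+1}-f_k=\frac12(1+\omega_k)s_k^Tg_k$, both conditions (1.1) hold. Finally, $f_k\ge\pi_k^2/(2\lambda)$ and $f_0\le1/\lambda$ for small $\lambda$, and the assertion follows. $\square$

This example satisfies Assumption 3.1 with $K=L=1$. It needs at least a constant multiple of $1/\lambda$ iterations to reduce $f$ by a factor of four, whatever the memory. If any one of the three shifts is kept fixed, Theorem 5.1 with $r=1$ shows that $O(\ln(1/\lambda))$ stored vectors and $O(\ln(1/\lambda))$ iterations suffice.

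## 7 Conclusions

We have shown that the memory of the economy BFGS methods deflates small eigenvalues. This holds for functions whose Hessian varies by a bounded factor, with a sufficiently small constant shift and a memory satisfying (5.3). The $r$ smallest eigenvalues then enter the number of iterations and the required memory only through their logarithms, and the dimension does not enter at all. With varying shifts, the effect can be lost completely.

The result describes the dependence on the spectrum and does not give a practical value of $m$. Our constant $\bar C$ is doubly exponential in a power of $K/(\varepsilon_1(1-\varepsilon_2))$, and we have not shown that the memory (5.3) is necessary. The particular adaptive shift (5.12) of [14] is covered by neither Theorem 5.1 nor Theorem 6.1, and whether it preserves the deflation remains open.
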